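# Global Robustness of Delay Compensation for Discrete Time Polynomial Systems: Feedforward Structure and the Critical Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction can restore the nominal stability of a nonlinear control loop whose data are delayed or lost. Whether the loop can also be made robust, by prediction or by any other means, is a separate question. We study it for global input-to-state stability (ISS) of discrete time polynomial plants with additive disturbances on all states and inputs. Suppose that a plant with $n$ states and degree at most $d$, where $d\ge2$, is made ISS by some causal controller under a delay of $d^n+n^2+2$ steps. We prove that, in suitable linear coordinates, it is then a feedforward cascade of linear systems with polynomial couplings. For plants with matched nonlinearity and stabilizable linear part the converse holds: if such a plant is feedforward, prediction with one fixed linear gain gives ISS for all bounded delays and packet losses. The delay margin of a plant in this class is therefore either infinite or less than $d^n+n^2+2$, and a rank test decides which. Exponential dependence on $n$ is unavoidable: for $n=6,9,12,\dots$ we construct fully actuated cubic plants whose margin is finite but at least $2^{n/3}-3$.

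## 1. Introduction

When a control loop is closed over a network, the input that reaches the plant is based on old measurements, and lost packets make them older still. A standard remedy is to predict the state with a model and to send a sequence of future inputs to a buffer at the actuator, see Bemporad (1998) and Grüne et al. (2009). Without disturbances this works in great generality. For instance, a discrete time plant with a continuous globally stabilizing feedback can be globally stabilized under any constant delay (Karafyllis and Krstic, 2013a).

With disturbances, the available conditions are sufficient ones. Findeisen et al. (2011) prove ISS of prediction consistent schemes. They assume that an undelayed auxiliary loop is ISS with respect to disturbances and measurement errors, and that the prediction error has a bound independent of the state. Related results under Lipschitz or uniform continuity conditions are due to Pin and Parisini (2011), Quevedo and Nešić (2011) and, in continuous time, Karafyllis and Krstic (2013b). A uniform bound on the prediction error is restrictive: an unconstrained, fully actuated polynomial plant has one only if it is linear. This leaves two questions. Which nonlinear plants admit robust compensation of long delays? And where prediction fails, can another controller succeed?

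In this work we address both questions for discrete time polynomial plants with additive disturbances in every state and input channel. Robustness means global ISS, so disturbances of every amplitude must be handled. For $n$ states and degree at most $d$, put $\tau_0=d^n+n^2+2$. We prove the following.

- If the plant is not a feedforward cascade, then every causal controller with delay $\tau_0$ or more is defeated by bounded disturbances (Theorem 3.2). This holds even for full actuation and an exactly known model.
- For matched nonlinearities and a stabilizable linear part, feedforward structure is also sufficient. If any controller works for the single delay $\tau_0$, then prediction with a fixed linear gain works for all bounded delays and losses (Theorem 3.4).
- The threshold cannot be replaced by one that is subexponential in $n$, already for fully actuated cubic plants (Theorem 4.1).

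In continuous time, feedforward forms are a well known sufficient structure for stabilization under long delays (Mazenc et al., 2004; De Persis, 2010; Krstic, 2010). We are not aware of an earlier result showing such a structure to be necessary. Karafyllis and Krstic (2013a) show in a scalar example that the multiplicative uncertainty tolerated by a predictor shrinks with the delay. They attribute this to the control problem rather than to the predictor, and Theorem 3.2 supports that view.

Impossibility results for all causal controllers are the subject of the feedback capability theory of Xie and Guo (2000); see Liu (2026) for the vector case. There the obstacle is an unknown model, whereas here it is the age of the data. For linear plants, the universal role of predictors was established by Mirkin and Raskin (2003).

## 2. Delay Margin and Feedforward Structure: Setting and Preliminary Results

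We consider plants
$$x(t+1)=f\big(x(t),\,u(t)+w_u(t)\big)+w_x(t),\qquad x(0)=x_0, \tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and disturbance $w=(w_x,w_u)$. The map $f$ is polynomial of degree at most $d$, where $d\ge2$, and $f(0,0)=0$. We write $|\cdot|$ for the maximum norm of a vector and for the order of a multi-index, and $\|w\|_\infty=\sup_t|w(t)|$.

The input is *additive* if $f(x,u)=f_0(x)+Bu$, and the plant is *fully actuated* if in addition $B=I$. For an additive input, $Bw_u$ can be absorbed into $w_x$, and we simply write $w$ for the resulting state disturbance.

**Definition 2.1** (Delay margin). A *controller with delay* $\tau\in\mathbb N_0$ is any family of maps
$$u(t)=\kappa_t\big(x(0),\dots,x(t-\tau)\big),$$
where $\kappa_t$ is constant for $t<\tau$. The closed loop is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
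$$|x(t)|\le\max\{\beta(|x_0|,t),\ \gamma(\|w\|_\infty)\}$$
for all $x_0$, all bounded $w$ and all $t\ge0$. The *delay margin* $\tau^*$ is the supremum of the delays for which some controller achieves ISS.

No regularity is required of the $\kappa_t$. A controller with delay $\tau$ is also a controller with any smaller delay.

**Prediction based compensation.** We use the static feedback scheme of Findeisen et al. (2011) with a linear gain $K$. Let $s(t)$ be the time stamp of the measurement behind the packet that the actuator uses at time $t$. Bounded delays and boundedly many consecutive losses give a nondecreasing *schedule* $s(\cdot)$ with
$$0\le t-s(t)\le H .$$
In the notation of that paper one can take $H=\tau_\infty+\Delta^\sigma_\infty$. Prediction consistency means that the predictions use the inputs that are actually applied. The scheme is then
$$\tilde x(s|s)=x(s),\qquad \tilde x(t+1|s)=f\big(\tilde x(t|s),u(t)\big),\qquad u(t)=K\tilde x\big(t|s(t)\big). \tag{2}$$

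States and inputs at negative times are zero, so $u(t)=0$ as long as $s(t)<0$. With the convention $w_x(-1)=x_0$, and all other disturbances at negative times equal to zero, (1) holds for all $t\in\mathbb Z$. The norm $\|w\|_\infty$ always refers to $t\ge0$. For $s(t)=t-\tau$, the scheme (2) is a controller with delay $\tau$.

**Remark 2.2** (Uniform prediction error bounds). For a fully actuated plant without constraints, Assumption 3.1(ii) of Findeisen et al. (2011), applied over two steps, makes $f_0(x+w)-f_0(x)$ bounded in $x$ for every $w$. A bounded polynomial is constant, so $f_0$ must be linear.

**Feedforward plants.** The following structure takes the place of that assumption.

**Definition 2.3** (Feedforward plant). The plant is *feedforward* if there are linear coordinates $x=(x_1,\dots,x_r)$, with vector blocks $x_i$, in which
$$f_i(x,u)=A_ix_i+G_i(x_1,\dots,x_{i-1},u),\qquad i=1,\dots,r, \tag{3}$$
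for constant matrices $A_i$ and polynomials $G_i$.

The $A_i$ may be unstable. To test for this structure, put
$$A=\partial_xf(0,0),\qquad N(x,u)=\partial_xf(x,u)-A .$$
Let $S_0=\mathbb R^n$, and let $S_{j+1}$ be the smallest $A$-invariant subspace that contains $N(x,u)S_j$ for all $(x,u)$. These subspaces are obtained by linear algebra from $A$ and the coefficient matrices of $N$. The next lemma is a block version of the triangularization criterion of van den Essen and Hubbers (1996).

**Lemma 2.4** (Rank test). *The plant is feedforward if and only if $S_n=\{0\}$. In that case, let $r$ be the first index with $S_r=\{0\}$. Then (3) holds in any linear coordinates in which $S_j=\{x_1=\dots=x_j=0\}$ for all $j\le r$.*

**Proof.** Under (3), $A$ is block lower triangular and $N$ is strictly so. Hence $S_j\subseteq\{x_1=\dots=x_j=0\}$, and $S_n=\{0\}$.

Conversely, induction gives $S_{j+1}\subseteq S_j$, and the chain is constant once two consecutive terms agree. If $S_n=\{0\}$, it therefore decreases strictly until it reaches zero. In the stated coordinates, $A$ is block lower triangular and $N$ is strictly so. Thus $\partial f_i/\partial x_j$ vanishes for $j>i$ and is constant for $j=i$, which is (3). ∎

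## 3. Necessary and sufficient conditions for robustness

The main idea is to regard the state as a polynomial in those disturbances that the controller has not yet seen. A bound on the state then bounds all derivatives of this polynomial. If the plant is not feedforward, derivatives with respect to old disturbances reappear as higher derivatives that also involve newer ones. In this way the plant passes its uncertainty on, amplified, before the controller can learn it.

*A nonlinear loop in the plant.*

Choose linear coordinates $x=(y,z)\in\mathbb R^q\times\mathbb R^p$, with $f=(f^y,f^z)$, such that $f^y$ is independent of $z$ and has the form (3). Take $q\ge0$ as large as possible. If the plant is not feedforward, then $p\ge1$. Below, $\partial^\alpha$ is a partial derivative with respect to $(x,u)$.

**Lemma 3.1** (Nonlinear loop). *Suppose that the plant is not feedforward. Then there are nonzero row vectors $\ell_i\in\mathbb R^{1\times p}$, multi-indices $\alpha_i$ and polynomials $b_i(y,u)$ of degree at most $d$, for $i\in\mathbb N_0$, such that:*

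*(a) $\partial^{\alpha_i}(\ell_if^z)=\ell_{i+1}z+b_i(y,u)$ for all $i$;*

*(b) $\alpha_0\ne0$, and no $p$ consecutive $\alpha_i$ are all zero;*

*(c) $\ell_0=\sum_{j=1}^Mc_j\ell_j$ for some $M\le p^2$ and real numbers $c_j$.*

**Proof.** Let $J=\partial f^z/\partial z$. We first note:

$(\ast)$ There is no nonzero subspace $E$ of row vectors such that, for every $\ell\in E$, the vector $\ell J$ is constant and belongs to $E$.

Indeed, the coordinates $\ell z$, with $\ell$ in a basis of such an $E$, could be appended to $y$ as a further block of (3). This contradicts the choice of $q$.

In particular, $\ell J\not\equiv0$ whenever $\ell\ne0$. Start with any $\ell_0\neq0$. Given $\ell_i$, choose $\alpha_i$ with $|\alpha_i|=\deg(\ell_iJ)$ and $\partial^{\alpha_i}(\ell_iJ)\ne0$. Let $\ell_{i+1}$ be the constant vector $\partial^{\alpha_i}(\ell_iJ)$. Then $\partial^{\alpha_i}(\ell_if^z)-\ell_{i+1}z$ has zero derivative in $z$, which gives (a).

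Suppose that $\alpha_i=\dots=\alpha_{i+p-1}=0$. Then $\ell_jJ=\ell_{j+1}$ for these indices. For some $s\in\{1,\dots,p\}$, the vector $\ell_{i+s}$ lies in the span of $\ell_i,\dots,\ell_{i+s-1}$. That span violates $(\ast)$.

Now take the first $p+1$ indices $i$ with $\alpha_i\ne0$. Consecutive ones differ by at most $p$, and the corresponding vectors $\ell_i$ satisfy a nontrivial linear relation. Solve it for the vector of smallest index that occurs in it, and restart the numbering at that index. This gives (b) and (c). ∎

*An obstruction for all controllers.*

We can now prove the main result. Recall that
$$\tau_0=d^n+n^2+2 .$$

**Theorem 3.2** (Necessity of feedforward structure). *Suppose that the plant (1) is not feedforward. Then there is $\delta_0>0$, depending only on $f$, such that the following holds for every controller with delay at least $\tau_0$, every $x_0$ and every $\delta>\delta_0$.*

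*(i) The supremum of $|x(t)|$ over $t\ge0$ and $\|w\|_\infty\le\delta$ is infinite. In particular, $\tau^*<\tau_0$.*

*(ii) There is a single disturbance with $\|w\|_\infty\le\delta$ for which*
$$\limsup_{t\to\infty}\big(|x(t)|+|u(t)|\big)^{1/t}>1 .$$
*If the input is additive, then $\limsup_{t\to\infty}|x(t)|^{1/t}>1$ for this disturbance.*

**Proof.** We use the coordinates and the data of Lemma 3.1. The change of coordinates affects disturbance amplitudes only by a constant factor. Put
$$Q=d^{q+1},\qquad L=pQ+1,\qquad \zeta(t)=\ell_0z(t).$$
Since $p\le d^{p-1}$, we have $L\le d^n+1$, and hence $L+M+1\le\tau_0$. Let $\delta\ge1$.

*Step 1: polynomial dependence on unseen disturbances.* Take $w_u(0)=0$, and write
$$\xi(t)=\big(x(t),\,u(t)+w_u(t)\big),\qquad \omega(t)=\big(w_x(t-1),\,w_u(t)\big).$$
For $t\ge1$ the plant becomes
$$\xi(t)=\big(f(\xi(t-1)),\,u(t)\big)+\omega(t). \tag{4}$$
The input $u(t)$ depends only on $x_0$ and on the $\omega(s)$ with $s\le t-\tau_0$.

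Fix $t>L$ and a *past* $\pi=(\omega(s))_{1\le s<t-L}$. This fixes all inputs up to time $t+M$. By (4), each $\xi(s)$ with $s\le t+M$ is then a polynomial of degree at most $d^{L+M}$ in
$$\omega(t-L),\dots,\omega(t+M).$$

For a polynomial $P$ in these variables, let $[P]$ be the maximum of $|P|$ when all scalar variables range over $[-\delta,\delta]$. There is a constant $C_0$, depending only on $f$, such that
$$\delta^{k}[DP]\le C_0[P] \tag{5}$$
for all $P$ of degree at most $d^{L+M}$, all $k\ge0$ and all partial derivatives $D$ of order $k$. For $\delta=1$ this Markov type inequality concerns finitely many nonzero linear operators on a finite dimensional space. The general case follows by scaling.

Let $D_s^\alpha$ denote differentiation with respect to $\omega(s)$. For a word $\nu=(\nu_1,\dots,\nu_k)$ of multi-indices, put $|\nu|=\sum_i|\nu_i|$ and
$$\nabla^\nu\zeta(s)=D_{s-1}^{\nu_1}D_{s-2}^{\nu_2}\cdots D_{s-k}^{\nu_k}\,\zeta(s).$$
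Call $\nu$ *admissible* if $\nu_1\ne0$ and no $p$ consecutive entries are all zero. An admissible word of length $L$ has $|\nu|\ge Q+1$. Concatenations and nonempty initial segments of admissible words are admissible. By Lemma 3.1(b), so are the words $a_j=(\alpha_0,\dots,\alpha_{j-1})$. Define
$$V(t,\pi)=\max\big\{\delta^{|\nu|}\,[\nabla^\nu\zeta(t)]\ :\ \nu\text{ admissible of length }L\big\}.$$
Only finitely many words contribute a nonzero value.

*Step 2: the loop along trajectories.* Let $\omega^z$ be the $z$-component of $\omega$. For $t-L\le s<t+M$, equation (4) and Lemma 3.1(a) give
$$D_s^{\alpha_i}\,\ell_iz(s+1)=\ell_{i+1}z(s)+b_i\big(y(s),u(s)+w_u(s)\big)+D_s^{\alpha_i}\,\ell_i\omega^z(s+1). \tag{6}$$

The inputs are fixed, so $y(s)$ does not depend on any of the variables $\omega^z(\cdot)$. By (3) and induction over the blocks, the $k$-th block of $y(s)$ has degree at most $d^k$ in the disturbances, whatever the length of the window. This is the familiar fact that cascades of linear systems with polynomial links have finite Volterra series, cf. Crouch (1981). There are at most $q$ blocks, so the term $b_i$ in (6) has degree at most $Q$.

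Applying (6) repeatedly, we obtain for $t-L\le s<s+j\le t+M$
$$\nabla^{a_j}\zeta(s+j)=\ell_jz(s)+R_{s,j}, \tag{7}$$
where $R_{s,j}$ has degree at most $Q$ and does not depend on $\omega^z(s)$. The coefficients of $R_{s,j}$ depend on the controller, but we will not need to bound them.

*Step 3: $V$ is positive.* Take $s=t-L$ and $j=L$ in (7). Differentiate once more with respect to a component of $\omega^z(t-L)$ for which the entry of $\ell_L$ is nonzero. The result is a nonzero constant. The extra derivative only increases the last entry of $a_L$, so the word is still admissible. Hence $V(t,\pi)>0$.

*Step 4: $V$ can be made to grow.* Let $\nu$ attain the maximum in $V(t,\pi)$. Take $s=t$ in (7) and apply $D_{t-1}^{\nu_1}\cdots D_{t-L}^{\nu_L}$. This annihilates $R_{t,j}$, because $|\nu|>Q$. Multiplying by $c_j$ and summing, we get from Lemma 3.1(c)
$$\nabla^\nu\zeta(t)=\sum_{j=1}^Mc_j\,\nabla^{(a_j,\nu)}\zeta(t+j). \tag{8}$$

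Let $\nu^{(j)}$ consist of the first $L$ entries of the admissible word $(a_j,\nu)$. We remove the derivatives belonging to the other $j$ entries by means of (5). Since $|a_j|\ge1$ and $\delta\ge1$,
$$\delta^{|\nu|+1}\big[\nabla^{(a_j,\nu)}\zeta(t+j)\big]\le C_0\,\delta^{|\nu^{(j)}|}\big[\nabla^{\nu^{(j)}}\zeta(t+j)\big]\le C_0V(t+j,\pi^{(j)}).$$
Here $\pi^{(j)}$ extends $\pi$ by the values of $\omega(t-L),\dots,\omega(t+j-L-1)$ at a point where the middle maximum is attained. These values are bounded by $\delta$.

Put $\delta_0=\max\{1,\,C_0\sum_j|c_j|\}$. By (8), there is $j\in\{1,\dots,M\}$ with
$$V(t+j,\pi^{(j)})\ge\frac{\delta}{\delta_0}\,V(t,\pi). \tag{9}$$

*Step 5: conclusion.* Let $\delta>\delta_0$. Start at $t_0=L+1$ with the empty past and iterate (9). We obtain increasing times $t_k\le t_0+kM$ and nested pasts $\pi_k$, which together define one disturbance $\omega^*$ bounded by $\delta$. By (5), the polynomial $\zeta(t_k)$ belonging to $\pi_k$ satisfies
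$$C_0[\zeta(t_k)]\ge V(t_k,\pi_k)\ge(\delta/\delta_0)^k\,V(t_0,\pi_0). \tag{10}$$
Together with Step 3, this proves (i).

Let $\Gamma_k$ be the maximum of $|x(s)|+|u(s)|$ over $t_k-L-1\le s\le t_k$ along the trajectory generated by $\omega^*$. The state $x(t_k-L-1)$ and the inputs on this interval are the same for all continuations of $\pi_k$. By (4), $[\zeta(t_k)]$ is therefore bounded by a polynomial in $\Gamma_k$ that does not depend on $k$. So (10) forces $\Gamma_k$ to grow at least exponentially, which is the first part of (ii).

An additive input affects the state only through
$$Bu(s)=x(s+1)-f_0(x(s))-w_x(s)-Bw_u(s).$$
In that case the same argument applies with $\Gamma_k$ defined from $|x(s)|$ alone. ∎

**Remark 3.3** (Disturbance amplitude and random disturbances). The threshold $\delta_0$ cannot be dropped. The plant $y^+=u_1+w_1$, $z^+=yz+u_2+w_2$ is not feedforward, yet its trajectories are bounded for $u=0$ and $\|w\|_\infty<1$.

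On the other hand, the disturbance need not be adversarial. Let all its scalar components be independent centered Gaussian variables of variance $\delta^2$, and let the controller in Theorem 3.2 be Borel measurable. Then $\sup_t\mathbb E|x(t)|^2=\infty$ once $\delta$ exceeds a constant depending only on $f$.

To see this, replace $[\cdot]$ by the $L^2$ norm over all disturbances, including the past. Inequality (5) holds conditionally on the past, with a new constant, and hence also after integration. If the second moments were bounded, then $V^*=\sup_tV(t)$ would be finite by (5) and positive by Step 3. But (8) gives $V^*\le C V^*/\delta$ with $C$ depending only on $f$.

*Sufficiency for matched nonlinearities.*

We now consider plants
$$x(t+1)=Ax(t)+B\big(u(t)+\phi(x(t))\big)+w(t), \tag{11}$$
where $(A,B)$ is stabilizable and the polynomial $\phi$ has no constant or linear terms. Every fully actuated polynomial plant is of this form. Without delay, one obtains ISS by cancelling $\phi$ and stabilizing $(A,B)$. Any obstruction is thus caused by the delay.

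**Theorem 3.4** (Characterization). *For the plant (11), the following are equivalent.*

*(a) The plant is feedforward, that is, $S_n=\{0\}$.*

*(b) There is a matrix $K$ such that the scheme (2) is ISS for every $H$ and every schedule.*

*(c) $\tau^*=\infty$.*

*(d) Some controller with delay $\tau_0$ keeps the trajectory from $x_0=0$ bounded for each bounded disturbance.*

*If these conditions hold, there are $K$, $C\ge1$ and $\lambda\in(0,1)$, independent of $H$ and of the schedule, such that the scheme (2) satisfies*
$$|x(t)|\le C^{H+1}\Big(\mu(t)+\mu(t)^{d^{r-1}}\Big),\qquad \mu(t)=\lambda^t|x_0|+\|w\|_\infty, \tag{12}$$
*with $r$ as in Lemma 2.4.*

**Proof.** The implications (b)⇒(c)⇒(d) are immediate, and (d)⇒(a) follows from Theorem 3.2(ii). Since (12) implies (b), it remains to derive (12) from (a).

*Choice of the gain.* In the coordinates of Lemma 2.4 the plant reads
$$x_i^+=A_ix_i+G_i(x_1,\dots,x_{i-1})+B_iu+w_i,$$
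with $G_1=0$ and $G_i(0)=0$. Put $U_1=\mathbb R^m$. For $i\ge2$, let $U_i$ be the span of the subspaces $D\phi(x)S_{i-2}$, $x\in\mathbb R^n$. Since $N=BD\phi$,
$$S_{i-1}=\sum_{k\ge0}A^kBU_i,\qquad i\ge2 .$$

The projection of $S_{i-1}$ onto the $i$-th block is surjective and intertwines $A$ with $A_i$. Hence $(A_i,B_i|_{U_i})$ is controllable for $i\ge2$. For $i=1$ it is stabilizable, being a quotient of $(A,B)$.

Choose matrices $K_i$ with range in $U_i$ such that $F_i=A_i+B_iK_i$ has spectral radius less than one, and set $Kx=\sum_iK_ix_i$. The range of $BK_j$ lies in $S_{j-1}$, so
$$B_iK_j=0\qquad\text{for }j>i. \tag{13}$$
Choose $\lambda\in(0,1)$ such that $\theta=\lambda^{d^{r-1}}$ exceeds the spectral radii of all $F_i$.

*The estimate.* For $t\in\mathbb Z$ put $\psi_i(t)=\mu(t)+\mu(t)^{d^{i-1}}$. With the convention $w(-1)=x_0$, we have $|w(t)|\le\mu(t)$ for all $t$, and
$$\psi_i(s)\le\theta^{-(t-s)}\psi_i(t)\qquad\text{for }s\le t. \tag{14}$$
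Write $a\lesssim b$ if $a\le C^{H+1}b$ for some $C$ that depends only on the plant, $K$ and $\lambda$. We show by induction on $i$ that
$$|\tilde x_i(t|s)|\lesssim\psi_i(t)\qquad\text{whenever }0\le t-s\le H. \tag{15}$$
The case $s=t$ concerns the true state and yields (12).

Assume (15) for all blocks before the $i$-th. The polynomial $G_i$ has degree at most $d$ and no constant term. Its values at $x(t)$ and at $\tilde x(t|s)$ are therefore $\lesssim\psi_i(t)$. The prediction error $e_i(t|s)=\tilde x_i(t|s)-x_i(t)$ satisfies $e_i(s|s)=0$ and, by prediction consistency,
$$e_i(t+1|s)=A_ie_i(t|s)+G_i(\tilde x(t|s))-G_i(x(t))-w_i(t).$$
Summing over at most $H$ steps and using (14) gives $|e_i(t|s)|\lesssim\psi_i(t)$.

By (13), for $t\ge0$,
$$x_i(t+1)=F_ix_i(t)+B_iK_ie_i(t|s(t))+\sum_{j<i}B_iK_j\tilde x_j(t|s(t))+G_i(x(t))+w_i(t).$$
Every term on the right after the first is $\lesssim\psi_i(t)$. Since $\sum_k\|F_i^k\|\theta^{-k}<\infty$, variation of constants and (14) give $|x_i(t)|\lesssim\psi_i(t)$. This bound is trivial for $t<0$. Adding the bound for $e_i$ proves (15). ∎

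Thus no controller compensates all delays for a larger class of plants (11) than the prediction consistent scheme does. In (12), the network affects only the constant in front. The feedback gain, the decay rate and the degree of the disturbance gain do not depend on it.

Theorem 3.2 also settles the strict feedback class, whose nonlinearities need not be matched.

**Corollary 3.5** (Strict feedback plants). *Consider scalar states with*
$$x_i^+=x_{i+1}+\phi_i(x_1,\dots,x_i)+w_i,\qquad i=1,\dots,n,$$
*where $x_{n+1}=u$ and the $\phi_i$ are polynomials vanishing at zero. Then $\tau^*=\infty$ if all $\phi_i$ are linear, and $\tau^*<\tau_0$ otherwise.*

**Proof.** In the linear case the plant is controllable, and Theorem 3.4 applies. By Theorem 3.2, it remains to show that $S_n=\{0\}$ implies $N=0$.

Let $W_k=\{x_1=\dots=x_k=0\}$ in the given coordinates. The matrix $N$ is lower triangular, so $NW_k\subseteq W_k$. The matrix $A$ has ones on its superdiagonal and zeros above it. Hence $x\in W_k$ if and only if the first components of $x,Ax,\dots,A^{k-1}x$ vanish.

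Let $k=\dim S_{j+1}$ and $x\in S_{j+1}\cap W_k$. By the Cayley–Hamilton theorem on $S_{j+1}$, the first component of every $A^ix$ vanishes, so $x=0$. Counting dimensions gives
$$S_j=S_{j+1}\oplus(S_j\cap W_k).$$
Now $N$ maps the second summand into $S_{j+1}\cap W_k=\{0\}$. Downward induction from $S_n=\{0\}$ shows that $N$ vanishes on $S_0=\mathbb R^n$. ∎

## 4. Examples

*A weak coupling that closes a loop.*

Consider
$$x_1^+=2x_1+\varepsilon x_2+u_1+w_1,\qquad x_2^+=2x_2+x_1^2+u_2+w_2 .$$
For $\varepsilon=0$ the plant is feedforward. The scheme (2) with $K=-2I$ then gives ISS for every $H$, although the uniform error bound of Remark 2.2 fails.

For every $\varepsilon\ne0$ the margin is $\tau^*=1$. With delay one, the prediction $\tilde x(t|t-1)=x(t)-w(t-1)$ is available. The input $u(t)=-f_0(\tilde x(t|t-1))$ makes $x_1(t+1)$ linear in $w(t-1)$ and $w(t)$. It makes $x_2(t+1)$ a polynomial without constant term in $x_1(t)$ and these disturbances. This gives ISS.

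With delay two, $x_1(t+2)$ is a quadratic polynomial in $w_1(t-1)$ for $t\ge1$, with derivative $4+2\varepsilon x_1(t)$. Suppose that the supremum $R$ of $|x_1(t)|$ over $t\ge1$ and $\|w\|_\infty\le\delta$ is finite. Markov's inequality for quadratics gives $2|\varepsilon|R-4\le4R/\delta$. Since $R\ge\delta$, this is impossible for $\delta>4/|\varepsilon|$.

*Feedforward structure without matching.*

The plant
$$x_1^+=u_1+w_1,\qquad x_2^+=x_1^2+u_2+w_2,\qquad x_3^+=2x_3+x_1+x_2^2+w_3$$
is feedforward. The undelayed feedback $u_1=-2x_1-4x_3$, $u_2=-x_1^2$ makes it ISS, since $x_2^+=w_2$ and the remaining linear part is nilpotent. Nevertheless $\tau^*=0$.

Indeed, with delay one, $a=u_1(t-1)$ and $u_2(t)$ are fixed before $w(t-1)$ is chosen. Take $x_0=0$, $w_2\equiv0$ and $w_3\equiv2$. One of the choices $w_1(t-1)=\pm1$ gives $|x_2(t+1)|\ge2|a|$. Then $\eta=x_3+x_2^2/2$ satisfies $\eta(1)\ge2$ and
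$$\eta(t+1)\ge2\eta(t)+(a-1)+2a^2+2\ge2\eta(t),\qquad t\ge1 .$$
So the matching condition in Theorem 3.4 cannot simply be omitted.

*Finite margins of exponential size.*

The long window in the proof of Theorem 3.2 was needed to annihilate the terms coming from the feedforward part of the plant. This reflects a real effect. A controller can make that part compute with disturbances which it has not yet seen itself.

**Theorem 4.1** (Exponential critical delay). *For every $k\ge1$ there is a fully actuated plant of degree three with $n=3k+3$ states such that*
$$2^{n/3}-3\le\tau^*<3^n+n^2+2 .$$

The notation of the construction is local to this section. The states are the scalars $y$ and $z$, gates $g_1,\dots,g_{k+1}$, and registers $h_1,\dots,h_k$ and $p_1,\dots,p_k$. With $p_0\equiv1$, the map $f_0$ is given by
$$
\begin{aligned}
&y^+=0,\qquad g_j^+=0,\qquad z^+=y\,(z+g_{k+1}p_k),\\
&h_j^+=h_j+g_j\,y\,p_{j-1},\qquad p_j^+=h_j\,y\,p_{j-1}.
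\end{aligned}\tag{16}
$$
Each equation has its own additive input and disturbance. Put $L_j=2^{j+1}-2$ and $L=L_k$. We construct a controller with delay $L-1=2^{n/3}-3$.

The inputs of $y$, $z$ and the $p_j$ are zero. For $h_j$ we use
$$u_{h_j}(t)=-a_j(t-L),\qquad a_j(t)=h_j(t+1)-h_j(t)-u_{h_j}(t),$$
which needs measurements only up to time $t-L+1$. Write $\bar g_j(t)=u_{g_j}(t-1)$ for the gate commands. With the conventions of Section 2 for negative times,
$$
\begin{aligned}
&y(t)=w_y(t-1),\qquad g_j(t)=\bar g_j(t)+w_{g_j}(t-1),\\
&h_j(t)=\sum_{s=t-L}^{t-1}\big(g_j(s)y(s)p_{j-1}(s)+w_{h_j}(s)\big),\\
&p_j(t+1)=h_j(t)y(t)p_{j-1}(t)+w_{p_j}(t).
\end{aligned}\tag{17}
$$

By induction on $j$, the registers have finite memory. More precisely, there is an integer $E\ge1$ such that $h_j(t)$ and $p_j(t)$ are polynomials in the $w(s)$ and $\bar g_i(s)$ with $i\le j$ and $t-E\le s<t$. These polynomials have no constant term and are the same for all $t$.

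**Lemma 4.2** (Computing a long product). *Treat $\rho$ and the disturbances in (17) as indeterminates, and let $\mathcal G=\{0,\rho,\rho^2,\dots\}$. Let $0\le j\le k$, and let commands $\bar g_i(s)\in\mathcal G$ be given for $i\le j$ and $s<t_0$. Then commands in $\mathcal G$ can be chosen for $i\le j$ and $t_0\le s<t_0+L_j$ such that, for some integer $e\ge0$,*
$$p_j(t_0+L_j)=\rho^{e}\prod_{s=t_0}^{t_0+L_j-1}y(s)+\big(\text{terms of degree less than }e\text{ in }\rho\big).$$

**Proof.** For $j=0$ take $e=0$. For $j\ge1$ put $t_1=t_0+L_{j-1}$ and $t_2=t_1+1+L_{j-1}$, so that $t_2+1=t_0+L_j$.

Apply the induction hypothesis first from time $t_0$ and then from time $t_1+1$, setting the commands with $i<j$ to zero at times $t_1$ and $t_2$. Let $e'$ and $e''$ be the resulting exponents. This fixes $p_{j-1}(s)$ for all $s\le t_2$, independently of $\bar g_j$.

Set $\bar g_j(t_1)=\rho^c$, and $\bar g_j(s)=0$ at the other times in $[t_0,t_2]$. Since $1\le t_2-t_1\le L$, equation (17) gives
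$$h_j(t_2)=\rho^c\,y(t_1)\,p_{j-1}(t_1)+R,$$
where the polynomial $R$ does not depend on $c$. Choose $c\ge1$ larger than the degree of $R$ in $\rho$. Then
$$p_j(t_2+1)=h_j(t_2)y(t_2)p_{j-1}(t_2)+w_{p_j}(t_2)$$
has the required form, with $e=c+e'+e''$. ∎

**Proof of Theorem 4.1.** The Jacobian of (16) has trace $k+y$, whereas the Jacobian $\partial_xf$ of a feedforward plant has constant trace. The upper bound therefore follows from Theorem 3.2.

For the lower bound, fix a command pattern and an exponent $e$ from Lemma 4.2, for $j=k$ and zero earlier commands. Extend the pattern by zero at later times. By finite memory, there is an integer $Q\ge1$ that bounds the degree in $\rho$ of all $g_j(t)$, $h_j(t)$ and $p_j(t)$ with $j\le k$.

*The gate commands.* Put $T=2L+E+1$ and $Z_i=|z(iT)|$. All commands are zero, except that for each $i\ge1$ with $Z_i\ge1$ we run the pattern from time $t_0=iT+L$, with
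$$\rho=Z_i^{1/(Q+1)}\qquad\text{and}\qquad \bar g_{k+1}(t_0+L)=-\rho^{-e}z(t_0).$$
Under delay $L-1$, a command $\bar g_j(t)$ may depend on states up to time $t-L$. Both choices respect this restriction.

*One cycle.* Let $\delta=\|w\|_\infty$. The letter $P$ denotes a polynomial in $\delta$ with nonnegative coefficients, which depends only on the construction and may change from line to line. Consider the cycle $iT\le t\le(i+1)T$ with $i\ge1$. By the choice of $T$, neither $x_0$ nor the commands of earlier cycles lie within the memory of the registers.

Suppose that $Z_i\ge1$, so that $\rho\ge1$. During the cycle, the registers and the gates with $j\le k$ are bounded by $P\rho^Q$. Hence
$$z(t+1)=y(t)\big(z(t)+\bar g_{k+1}(t)p_k(t)\big)+R(t),\qquad |R(t)|\le\delta P\rho^Q. \tag{18}$$
Since $|y(t)|\le\delta$, this gives $|z(t_0)|\le P\rho^{Q+1}$. Put $\Pi=y(t_0)\cdots y(t_0+L-1)$. From (18) and Lemma 4.2, respectively,
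$$|z(t_0+L)-\Pi z(t_0)|\le P\rho^Q,\qquad |\rho^{-e}p_k(t_0+L)-\Pi|\le P/\rho .$$

At time $t_0+L$, the two terms $\pm\Pi z(t_0)$ in (18) cancel. We obtain $|z(t_0+L+1)|\le\delta P\rho^Q$. By (18), a bound of this form persists to the end of the cycle. Thus
$$Z_{i+1}\le a\rho^Q,\qquad a=\delta P(\delta).$$

If $\rho\ge2a$, the right side is at most $Z_i/2$. Otherwise it is at most $a(2a)^Q$. In a cycle with $Z_i<1$ there are no commands, and (18) holds with $\rho=1$. This gives $Z_{i+1}\le a$, after enlarging $P$. In all cases,
$$Z_{i+1}\le\tfrac12Z_i+\gamma_1(\delta),\qquad \gamma_1=a+a(2a)^Q\in\mathcal K_\infty. \tag{19}$$

*The ISS estimate.* If $Z_i\ge1$, all states in cycle $i$ are bounded by $PZ_i$. If $Z_i<1$, they are fixed polynomials without constant term in $z(iT)$ and the disturbances. On $[0,T]$ they are such polynomials in $x_0$ and the disturbances. Hence there is $\chi\in\mathcal K_\infty$ such that $|x(t)|\le\chi(|x_0|+\delta)$ on $[0,T]$, and, using (19),
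$$|x(t)|\le\chi(Z_i+\delta)\le\chi\Big(2^{1-i}\chi(|x_0|+\delta)+2\gamma_1(\delta)+\delta\Big)$$
in cycle $i\ge1$. The inequality $\chi(s+s')\le\chi(2s)+\chi(2s')$ separates the contributions of $x_0$ and $\delta$, and ISS follows. ∎

## 5. Conclusions

Prediction removes the effect of a delay on nominal stability, but global robustness depends on the structure of the plant. A discrete time polynomial plant with additive disturbances in all state and input channels can be made ISS under every delay only if it is a feedforward cascade. For all other such plants, every causal controller fails at an explicit finite delay.

For matched nonlinearities with a stabilizable linear part, the condition is also sufficient, and prediction consistent compensation with a linear gain succeeds for all bounded delays and losses. Within this class, and for each fixed degree bound $d\ge3$, the largest finite delay margin grows exponentially with the number of states.

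The results do not characterize which feedforward plants with unmatched nonlinearities tolerate every delay, and they do not cover disturbances confined to fewer channels. The exact exponential rate of the critical delay also remains open.

## References

Bemporad, A. (1998). Predictive control of teleoperated constrained systems with unbounded communication delays. *Proc. 37th IEEE Conf. Decision and Control*.

Crouch, P.E. (1981). Dynamical realizations of finite Volterra series. *SIAM J. Control Optim.*, 19, 177–202.

De Persis, C. (2010). Minimal data rate stabilization of nonlinear systems over networks with large delays. *Int. J. Robust Nonlinear Control*, 20, 1097–1111.

Findeisen, R., Grüne, L., Pannek, J., and Varutti, P. (2011). Robustness of prediction based delay compensation for nonlinear systems. arXiv:1105.3268.

Grüne, L., Pannek, J., and Worthmann, K. (2009). A prediction based control scheme for networked systems with delays and packet dropouts. *Proc. 48th IEEE Conf. Decision and Control*.

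Karafyllis, I. and Krstic, M. (2013a). Robust predictor feedback for discrete-time systems with input delays. *Int. J. Control*, 86. arXiv:1212.0767.

Karafyllis, I. and Krstic, M. (2013b). Stabilization of nonlinear delay systems using approximate predictors and high-gain observers. *Automatica*, 49. arXiv:1307.8040.

Krstic, M. (2010). Input delay compensation for forward complete and strict-feedforward nonlinear systems. *IEEE Trans. Automat. Control*, 55, 287–303.

Liu, Z. (2026). A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems. arXiv:2608.08028.

Mazenc, F., Mondié, S., and Francisco, R. (2004). Global asymptotic stabilization of feedforward systems with delay in the input. *IEEE Trans. Automat. Control*, 49, 844–850.

Mirkin, L. and Raskin, N. (2003). Every stabilizing dead-time controller has an observer–predictor-based structure. *Automatica*, 39, 1747–1754.

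Pin, G. and Parisini, T. (2011). Networked predictive control of uncertain constrained nonlinear systems: recursive feasibility and input-to-state stability analysis. *IEEE Trans. Automat. Control*, 56, 72–87.

Quevedo, D.E. and Nešić, D. (2011). Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts. *IEEE Trans. Automat. Control*, 56, 370–375.

van den Essen, A. and Hubbers, E. (1996). Polynomial maps with strongly nilpotent Jacobian matrix and the Jacobian conjecture. *Linear Algebra Appl.*, 247, 121–132.

Xie, L.-L. and Guo, L. (2000). How much uncertainty can be dealt with by feedback? *IEEE Trans. Automat. Control*, 45, 2203–2217.
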